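# A Direct Proof That Currency-Constrained Flows Reach the Minimum Policy Cut

Claude

*Autonomous unpublished manuscript*

***Abstract*— Curtis, McConnell and Massey showed that a network can carry an $s$-$t$ flow as large as its minimum policy cut if neighboring nodes may cancel traffic that they would send each other in opposite directions. Their proof builds an auxiliary graph in two stages and applies the max-flow min-cut theorem to it. We give a proof that needs neither. One local rule of push-relabel type shares out the capacities of the links, and one count shows that the traffic it delivers is at least the capacity of a policy cut. The rule also serves as the distributed polynomial-time algorithm, so the proof uses no outside theorem. The model is the original one: a policy depends only on the link by which a packet arrives, policy paths may revisit nodes, and link capacities are imposed after cancellation.**

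## I. Introduction

A link of the Internet is not available to every packet that reaches it. Each network decides which of its neighbors it will connect to one another, usually for commercial reasons. As a result, the traffic that can be sent between two nodes may be less than the capacity of the cheapest set of links that blocks all permitted routes between them.

Suppose, for example, that two neighboring providers each receive a stream of packets for the same destination, and that each is required by its policy to pass its stream to the other. The link between them carries both streams. If the rates are equal, each provider could keep the stream it already has and forward it as it would have forwarded the other one. The link is freed, both providers do less work, and no third party sees any change in volume.

Curtis, McConnell and Massey [CMM] call this *currency-level* enforcement of policy. Their main theorem [CMM, Theorem 5] says that such exchanges close the gap: a flow as large as the minimum policy cut can be found in polynomial time, by a distributed algorithm, using only agreements that benefit both of the adjacent nodes that make them.

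We prove this theorem directly. We regard each direction of a link as owning its unused capacity. When traffic is assigned to it, it loses some of that capacity and tries to obtain an equal amount on a permitted next hop. One rule governs these transfers, and the flow, the cut and the distributed algorithm all come from that rule. The techniques are classical, and the contribution is a short, complete proof.

Section II defines the model. Section III reviews the earlier work and identifies the ideas that we borrow. Section IV contains the whole proof, and Section V compares it with the original.

## II. Flows Under Routing Policies

### A. Policies and Policy Cuts

Let $G$ be a connected undirected graph with $m$ links and no loops, and let $s\ne t$ be nodes. Each link has a capacity $c$, which is a nonnegative rational number or $\infty$. A link $uv$ gives two **arcs**, $(u,v)$ and $(v,u)$, and each is assigned the capacity of the link. For a set $X$ of links or arcs, $c(X)$ is the sum of their capacities. An arc into $t$ is **terminal**.

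*Definition 1:* The **policies** give, for each nonterminal arc $a=(u,v)$, a set $P(a)$ of arcs out of $v$ on which packets arriving by $a$ may continue. For a terminal arc, $P(a)=\emptyset$. An extra symbol $\sigma$ stands for packets originating at $s$, and $P(\sigma)$ is the set of arcs out of $s$ that they may take.

This is the model of [CMM], where arcs into a node that have the same set $P(a)$ are grouped together.

*Definition 2:* A **policy path** is a sequence $\sigma=a_0,a_1,\dots,a_r$ in which $a_i\in P(a_{i-1})$ for all $i\ge1$ and $a_r$ is terminal. A **policy cut** is a set of links that meets every policy path. We write $C^*$ for the minimum capacity of a policy cut.

A policy path may revisit a node, as may the paths obtained in the proof in [CMM]. This is unavoidable unless P = NP, since it is NP-complete to decide whether a simple path obeying given transition rules exists [Sze03].

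### B. Routings and Agreements

A **routing** is a finite set of policy paths with positive rates, and its **value** is the sum of the rates. It induces an $s$-$t$ flow $g$, where $g(a)$ is the total rate at which the paths cross arc $a$.

*Definition 3:* If both arcs of a link $uv$ carry flow, an **agreement** between $u$ and $v$ subtracts $\delta=\min\{g(u,v),g(v,u)\}$ from each. A flow $f$ is **currency-feasible** if it is obtained from a routing by agreements, and $f(u,v)+f(v,u)\le c(uv)$ on every link.

An agreement lowers the inflow and the outflow of both $u$ and $v$ by $\delta>0$, and changes nothing at any other node. It therefore preserves conservation and value, and benefits both parties. As in the proof in [CMM], the capacities constrain the flow that remains after the agreements.

In the distributed model, each node knows its own policy and the capacities of its links, follows the protocol, and exchanges reliable messages with its neighbors. The messages used to plan a routing move no traffic, and the agreements are the only departures from policy.

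## III. Limitations of Earlier Approaches

### A. Enforcement on Individual Packets

Erlebach *et al.* [EHPV05] studied valley-free policies without agreements. They showed that finding a maximum set of edge-disjoint policy paths is NP-hard, and that such a set can be half the size of a minimum policy cut. These results motivated the currency model.

### B. Reductions to Maximum Flow

The only earlier proof of the currency theorem that we know is the one in [CMM]. It has the following steps:

1) Split each node into one copy per policy.
2) Insert a dummy node for each arc to restore the capacities.
3) Compute a maximum flow in the resulting graph, and apply the max-flow min-cut theorem.
4) Map the flow and the cut back to the network.
5) Cancel opposite flows.

The last step is shown there to be local. A distributed implementation of the third step is not described. Klöti *et al.* [KKAD15] and Amarilli *et al.* [AGMMM24] use related auxiliary graphs for directed networks whose permitted walks are described by automata. They too rely on a maximum-flow algorithm.

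We keep the cancellation step of [CMM] and replace the other four, using three known ideas. Recording unused capacity on the diagonal of a table goes back to Orden's treatment of transshipment [Ord56], and appears in the standard derivation of Menger's theorem from König's. Heights, the use of an unoccupied height to find a cut, and the method of counting rounds come from the push-relabel algorithm of Goldberg and Tarjan [GT88]. Our rule is a version of that algorithm that resembles an auction [Ber88], a connection also noted in [NL14]. Finally, we recover paths by the usual flow decomposition [FF62]. We prove everything that we use.

## IV. Reaching the Policy Cut Directly

### A. The Reservation Table

Assume for now that all capacities are finite. Call $\sigma$ and the $2m$ arcs **holders**, and let $n=2m+1$ be their number. A holder $a$ is **eligible** for an arc $b$ if $b\in P(a)$ or $b=a$.

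We divide the capacity of each arc $b$ among the holders eligible for it, and write $x(a,b)\ge0$ for the share of $a$. Thus
$$\sum_a x(a,b)=c(b). \tag{1}$$
For $a\neq b$, the share $x(a,b)$ is reserved for traffic passing from $a$ to $b$. The share $x(b,b)$ is the unused remainder. The **backlog** of an arc $a$ is
$$q(a)=c(a)-\sum_b x(a,b). \tag{2}$$
By (1), this is the traffic planned to enter $a$ minus the traffic planned to continue from it. We set $q(\sigma)=\infty$.

Each holder also has a **height** $h(a)$. Initially $x(b,b)=c(b)$ for every arc, and all other shares and all heights are zero. A holder is **active** if it is not terminal, $q(a)>0$, and $h(a)<n$. In a **round**, every holder gets one turn, in any order. A holder $a$ that is active at its turn does the following.

> **Rule.** For each arc $b$ for which $a$ is eligible, and each holder $a'$ with $h(a')<h(a)$, move $\min\{q(a),x(a',b)\}$ from $x(a',b)$ to $x(a,b)$, updating the backlogs. If $q(a)$ is still positive at the end, increase $h(a)$ by one.

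The rule preserves (1) and keeps all shares and backlogs nonnegative.

*Lemma 1:* At all times,
$$x(a',b)>0 \text{ and } a \text{ eligible for } b \quad\Longrightarrow\quad h(a)\le h(a')+1. \tag{3}$$
After at most $2n^2+1$ rounds, no holder is active.

*Proof:* Initially (3) holds. A holder acquires a share of $b$ only from a lower holder that had one, so (3) for the new owner follows from (3) for the old. A holder rises only when no lower holder has a share of any arc for which it is eligible, so rising by one also preserves (3).

Let $H$ be the greatest height of an active holder, or $-1$ if there is none. A transfer passes backlog from an active holder to a lower one, so it does not increase $H$. A rise increases $H$ by at most one, and there are at most $n^2$ rises. In a round with no rise, each active holder of height $H$ clears its backlog and receives no more, so $H$ falls. Since $H$ starts at $0$, at most $n^2+1$ rounds without a rise are needed to reach $-1$. ■

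### B. Flows and Disjoint Paths

*Theorem 1:* For arbitrary policies and capacities, a distributed polynomial-time algorithm finds a currency-feasible $s$-$t$ flow of value at least $C^*$. It uses at most one agreement per link, and each agreement reduces the flow through both parties. If $C^*=\infty$, the algorithm finds a policy path that can carry any rate.

*Proof:* Suppose first that the capacities are finite. Run rounds until no holder is active, and let $D$ be the total backlog of the terminal arcs.

*The cut.* There are $n$ holders, so some $k\in\{0,\dots,n\}$ is not the height of any of them. Call a holder *low* if its height is less than $k$, and *high* otherwise. Then $\sigma$ is high, since it is inactive and so has height $n$. The terminal arcs are low, since they never rise. Let $L$ be the set of low holders, and let $U$ be the set of arcs in which some low holder has a positive share.

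By (3) and the choice of $k$, *every holder eligible for an arc of $U$ is low.* In particular, $U\subseteq L$, and the low holders own all the capacity of $U$. They own nothing else, so (1) and (2) give
$$D=\sum_{a\in L}q(a)=c(L)-c(U)=c(L\setminus U).$$
The first equality holds because a low nonterminal arc is inactive and so has no backlog.

On any policy path, the first low arc is preceded by a high holder that is eligible for it. That arc therefore lies in $L\setminus U$. The links underlying $L\setminus U$ thus form a policy cut, and $D\ge C^*$.

*The routing.* Erase the shares $x(b,b)$. For an arc $b$, let $\mathrm{in}(b)=\sum_a x(a,b)$ and $\mathrm{out}(b)=\sum_{a}x(b,a)$. By (1) and (2), $\mathrm{in}(b)=\mathrm{out}(b)+q(b)$, so
$$\mathrm{out}(b)\le \mathrm{in}(b)\le c(b). \tag{4}$$
Terminal arcs have $\mathrm{out}(b)=0$, and their values $\mathrm{in}(b)$ sum to $D$.

While some terminal arc has $\mathrm{in}(b)>0$, trace backward from it along positive shares. By (4), the trace continues until it reaches $\sigma$ or repeats an arc. This gives a policy path, or a cycle with no terminal arc. Subtract the smallest share on that path or cycle from all of its shares, and in the case of a path, record it with that rate. This preserves (4) and makes a share zero, so it happens at most $n^2$ times. The recorded paths form a routing of value $D$ with $g(b)\le c(b)$ on every arc.

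*The agreements.* Make an agreement on each link used in both directions. The value is still $D$, and each link $uv$ now carries a total of $|g(u,v)-g(v,u)|\le c(uv)$. The flow is therefore currency-feasible.

*The distributed algorithm.* Store each arc, with its height and its shares $x(a,\cdot)$, at the node that it enters, and store $\sigma$ at $s$. All holders eligible for $(u,v)$ are then stored at $u$ or $v$. Hence each transfer, each step of a trace, and each agreement involves only the two ends of one link.

A token makes repeated depth-first tours from $s$. The first tour counts the holders, and each later tour is a round. When a tour finds no active holder, the token tells $t$ to perform the traces, one at a time. Each trace is a message that records its route and then retraces it to make the subtraction and report the rate. After that, the ends of each link know the flow on it, and a last tour starts the agreements.

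By Lemma 1, the number of operations and messages is polynomial in $m$. Every share is an integer combination of capacities and lies between zero and the largest capacity, so it has polynomially many bits.

*Unbounded links.* Run the algorithm with capacity $1$ on the unbounded links and $0$ on the rest. If $D>0$, any recorded path uses only unbounded links and can carry any rate. Otherwise, the bounded links form a policy cut, so $C^*\le M$, where $M$ is the sum of the finite capacities. Compute $M$ in one tour, give the unbounded links capacity $M$, restore the other capacities, and run the algorithm again. Every policy cut still has capacity at least $C^*$, so the resulting flow has value at least $C^*$. ■

The statement on disjoint paths [CMM, Theorem 6] follows.

*Theorem 2:* If all capacities are $1$, a distributed polynomial-time algorithm finds a currency-feasible flow that contains at least $C^*$ edge-disjoint $s$-$t$ paths.

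*Proof:* The algorithm of Theorem 1 only adds, subtracts and compares, so its flow is integral. Each link carries at most one unit, in one direction, and no flow leaves $t$. Send $D$ messages from $s$, one after another, each following arcs that carry flow and have not yet been used. By conservation, each message reaches $t$. Removing loops from their routes leaves $D\ge C^*$ edge-disjoint paths. ■

## V. Discussion

Theorem 1 contains the hard direction of the max-flow min-cut theorem. Given a directed graph, make each arc a link and let the policies permit exactly the original directions. No agreement is then possible, and the policy cuts are the ordinary sets of arcs that separate $s$ from $t$. Every proof of Theorem 1 must therefore cite a result of this strength or prove one.

The reduction in [CMM] takes the first course. It can be tidied by treating the arcs as capacitated vertices, but it still rests on the max-flow min-cut theorem and on a distributed polynomial-time algorithm for maximum flow. The simplification claimed here is in the complete argument. Lemma 1 and one count take the place of both of those results, as well as the auxiliary graph and the translation of its cuts.

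The diagonal shares are what keep the argument short. When an arc takes capacity on a next hop, it forwards traffic, and when it takes back its own capacity, it refuses traffic. Both are the same operation, so no residual graph is needed. All capacity is always owned by some holder, which reduces the evaluation of the cut to the subtraction $c(L)-c(U)$. Backlog that cannot be delivered never has to be returned to $s$, because the paths are traced from $t$.

## VI. Conclusions and Future Work

One local rule, followed by path tracing and cancellation, gives a currency-feasible flow as large as the minimum policy cut, together with a distributed algorithm for finding it. We have made the nodes take turns in order to keep the proof short, and have not tried to optimize the running time. It would be useful to know how well a concurrent version performs on Internet topologies, and what can be guaranteed when some nodes decline to cooperate.
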